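# Learning Entangled Log-Concave Distributions: A Sharp Error Floor with Exponent 0.6895…

Claude

*Autonomous unpublished manuscript*

## Abstract

In entangled mean estimation, one sample is drawn from each of $n$ distributions on $\mathbb R^d$ with a common mean, and an unknown set of $m=\alpha n$ of them have covariance at most $\sigma^2I$. Without assuming symmetry, Yuan and Liang showed that iterative trimming has error $O(\sigma\sqrt d)$ when $\alpha\ge4/5$. They asked whether the oracle error $O(\sigma\sqrt{d/n})$ is possible. We show that no estimator attains it, even when every distribution is log-concave. For log-concave distributions we determine the minimax error up to universal constants, in every dimension and for all $m\ge C\log n$. The error has a floor that does not decrease with $n$. For $\alpha\le4/5$ this floor is of order $\sigma\alpha^{-1/(1+\theta)}$, where $\theta\approx0.4503$ solves $\sum_{j\ge0}1/(j!\,(j-\theta))=0$. The lower bound comes from a single density that can be written as a mixture of log-concave densities with either of two common means.

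## 1 INTRODUCTION

This paper studies the estimation of a common mean from $n$ independent samples, each with its own unknown distribution. Only $m=\alpha n$ of the samples are promised to have covariance at most $\sigma^2I$, and we are not told which ones.

Most of the literature assumes Gaussian or symmetric noise. Yuan and Liang (2020) assumed only that the covariances exist. They proved an $O(\sigma\sqrt d)$ error bound for iterative trimming when $\alpha\ge4/5$, and left open whether it can be improved to $O(\sigma\sqrt{d/n})$. Devroye et al. (2023) also raised the problem of understanding common means without symmetry.

Under moment assumptions alone there is a cheap obstruction. A noisy sample can almost always sit at a prescribed point and restore its mean through a rare, enormous value. It then acts as an adversarial outlier, and for $\alpha\le1/2$ no finite error bound is possible. This says little about ordinary skewed noise, such as exponential or gamma noise. We therefore require *every* sample, including the noisy ones, to be log-concave.

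Let $\theta$ be the root in $(0,1)$ of

$$\sum_{j\ge0}\frac1{j!\,(j-\theta)}=\int_0^1\frac{e^u-1}{u^{1+\theta}}\,du-\frac1\theta=0,\tag{1}$$

and put $\gamma=1/(1+\theta)\approx0.6895$. We prove that for $C\log n\le m\le n$ the minimax error is, up to universal constants, $\sigma$ times

$$r(n,m,d)=\sqrt{\frac dm}+\Phi\Big(\frac mn\Big)+\frac{n\log n}{m^2},\qquad \Phi(\alpha)=\alpha^{-\gamma}(1-\alpha)\log\frac e{1-\alpha},\tag{2}$$

where $\Phi(1)=0$. Theorem 1 is the lower bound and Theorem 2 is the upper bound.

This shows how far the guarantee of Yuan and Liang can be improved on log-concave data.

- At $\alpha=4/5$ the best error is of order $\sigma(1+\sqrt{d/n})$. The oracle rate is attainable only when $n=O(d)$.
- The restriction on $\alpha$ can be dropped, at the exact price $\alpha^{-\gamma}$.
- The improvements require another algorithm. Iterative trimming can have error of order $\sigma\sqrt d$ at $\alpha=4/5$, and it has no bound in terms of $\sigma$ for $\alpha\le1/3$ (Proposition 2).

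The lower bound also transfers to linear regression with any fixed design (Theorem 3).

The exponent comes from a cancellation. A narrow cluster of good samples normally creates a cusp in the pooled density, and log-concave components centered elsewhere cannot imitate the cusp's rising side. If centered exponentials of scale $s$ are mixed with weight $s^\theta\,ds$, that side of the cusp disappears exactly when (1) holds. A sharp inequality for log-concave densities shows that no other construction does better.

## 2 RELATED WORK

**Entangled distributions.** Chierichetti et al. (2014) introduced the Gaussian problem. Pensia et al. (2019) and Devroye et al. (2023) treated symmetric unimodal noise. Liang and Yuan (2020) proved Gaussian lower bounds by drawing the variances at random, a reduction that we also use. Compton and Valiant (2024) matched those bounds up to logarithms, and Diakonikolas et al. (2025) extended the result to high dimensions. Han et al. (2026) gave an empirical Bayes estimator. Compton and Valiant (2025) and Compton and Schramm (2026) studied mixtures of *symmetric* log-concave densities. Remark 1 compares the rates.

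Our upper bound borrows two devices from this literature: intersecting confidence intervals, as in Devroye et al., and selecting a candidate through univariate projections, as in Diakonikolas et al.

**Robust mean estimation.** The rare-value obstruction goes back to Bahadur and Savage (1956). For $\alpha$ near one, our upper bound is a standard trimmed-mean argument; see Lugosi and Mendelson (2021). Lower bounds for contamination do not apply here, because their outliers need not be log-concave with the correct mean.

**Mixtures with a prescribed mean.** Puccetti et al. (2019) showed that the Cauchy law has many centers: dependent standard Cauchy variables can have a constant nonzero average. This writes the Cauchy law as a mixture of discrete laws with that mean. Lemma 2 gives a log-concave counterpart. Lemma 1 builds on Khintchine's representation of symmetric unimodal densities as mixtures of uniform densities.

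## 3 MEAN ESTIMATION

An *instance* consists of independent log-concave vectors $x_1,\dots,x_n\in\mathbb R^d$ with common mean $\mu^\star$, at least $m$ of which are *good*, meaning that their covariance is at most $\sigma^2I$. In the notation of Yuan and Liang, this says $\lambda_{(m)}\le\sigma^2$. Degenerate laws, including point masses, are allowed.

**Notations.** We write $\alpha=m/n$. The letters $c,C$ denote positive universal constants. Throughout, $n\ge2$ and $C_0\log n\le m\le n$ for a large universal constant $C_0$, so $m$ and $n$ are large. For a function $f$ on $\mathbb R$, put $f_s(x)=f(x/s)/s$.

The left side of (1) increases from $-\infty$ to $\infty$ on $(0,1)$ and is positive at $1/2$. Hence $\theta$ is well defined, $\theta<1/2$, and $\gamma>2/3$.

Linear images of log-concave laws are log-concave. We also use three known facts about a real log-concave variable $Y$ with mean $\mu$, variance $s^2>0$ and density $g$.

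- **(F1)** Both $\mathbb P(Y\ge\mu)$ and $\mathbb P(Y\le\mu)$ are at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).
- **(F2)** $g(\mu)\ge e^{-1}\sup g$ (Fradelizi, 1997).
- **(F3)** $\mathbb E\exp(c|Y-\mu|/s)\le2$ (Borell, 1974).

### 3.1 Mixtures with Two Means

Let $\mathcal M_t$ be the cone of mixtures, with finite total weight, of log-concave densities with mean $t$. We first give a sufficient condition for membership.

Let $p$ be integrable and locally absolutely continuous, with $p(\pm\infty)=0$. For $x>0$ define

$$p_{\rm e}(x)=\frac{p(t+x)+p(t-x)}2,\qquad p_{\rm o}(x)=\frac{p(t+x)-p(t-x)}2,\qquad J(x)=\int_0^xy\,p_{\rm o}(y)\,dy,$$

$$b(x)=\frac{5p_{\rm o}(x)}x-\frac{12J(x)}{x^3},\qquad a(x)=b(x)-p_{\rm o}'(x),$$

$$\Lambda_tp(x)=p_{\rm e}'(x)+|a(x)|+8x\int_x^\infty\frac{|a(s)|}{s^2}\,ds.$$

Since $a$ is linear in $p$, the map $\Lambda_t$ is subadditive and positively homogeneous.

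**Lemma 1.** *If $\Lambda_tp\le0$ almost everywhere, then $p\in\mathcal M_t$.*

*Proof.* The hypothesis gives $|a|\le-p_{\rm e}'$, so $a$ is integrable. Put

$$U=x^{-2}p_{\rm o}-3x^{-4}J,\qquad V=x^{-1}p_{\rm o}-4x^{-3}J.$$

Both vanish at infinity. Direct computation gives $U'=-a/x^2$, $V'=-a/x$ and $4x^2U-3xV=p_{\rm o}$. Therefore

$$p_{\rm o}(x)=\int_x^\infty a(s)\Big(\frac{4x^2}{s^2}-\frac{3x}s\Big)ds.\tag{3}$$

Define

$$K^\pm(y)=\big(5-4y^2\pm(4y|y|-3y)\big)\mathbf 1_{|y|\le1}.$$

The function $K^+$ equals $(1+y)(5-8y)$ on $[-1,0]$ and $5-3y$ on $[0,1]$, so it is nonnegative and concave on its support. Its first moment is $2\int_0^1(4y^3-3y^2)\,dy=0$. The same holds for its reflection $K^-$. Hence

$$q(x)=\int_0^\infty|a(s)|\,K^{\operatorname{sign}a(s)}(x/s)\,ds$$

is a mixture of centered log-concave densities. By (3), its odd part is $p_{\rm o}$. Its even part is

$$Q(x)=\int_x^\infty|a(s)|\,(5-4x^2/s^2)\,ds.$$

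Now $(p_{\rm e}-Q)'=\Lambda_tp\le0$, and $p_{\rm e}-Q$ vanishes at infinity. So $(p_{\rm e}-Q)(|x|)$ is a mixture of centered uniform densities. Finally, $p(t+x)=q(x)+(p_{\rm e}-Q)(|x|)$, and the total weight is $\int p<\infty$. ∎

The Cauchy density $\kappa(x)=1/(\pi(1+x^2))$ satisfies the condition with some slack. Put $\omega(x)=x/(1+x)^4$, which is of order $\min(x,x^{-3})$.

**Lemma 2.** *There is $t_0\in(0,1]$ such that $\Lambda_t\kappa\le-\omega/2$, and hence $\kappa\in\mathcal M_t$, for all $|t|\le t_0$. If $\phi$ is smooth and compactly supported, then $\Lambda_t\phi\le C_\phi\,\omega$ for all $|t|\le1$.*

*Proof.* Suppose $p$ is smooth and $|p_{\rm o}^{(j)}(x)|\le H(1+x)^{-3}$ for $0\le j\le3$. Then $|J|\le H$, so $|a(x)|\le CHx^{-3}$ for $x\ge1$.

The linear map $p_{\rm o}\mapsto a$ sends the function $x$ to $5-4-1=0$. Since $p_{\rm o}(0)=p_{\rm o}''(0)=0$, Taylor's formula gives $|a(x)|\le CHx^2$ for $x\le1$. The two bounds imply

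$$\Lambda_tp\le p_{\rm e}'+CH\omega.\tag{4}$$

For $p=\phi$, the constant $H$ can be chosen uniformly in $|t|\le1$. Also $p_{\rm e}'$ is smooth, compactly supported and zero at the origin. This proves the second claim.

For $p=\kappa$ we have $p_{\rm o}(x)=\frac12\int_{-t}^t\kappa'(x+u)\,du$, so we may take $H=C|t|$. The function $p_{\rm e}'-\kappa'$ vanishes at zero, and both it and its derivative are $O(|t|(1+x)^{-3})$. Thus $p_{\rm e}'\le\kappa'+C|t|\omega$. Since $\kappa'\le-(2/\pi)\omega$, the first claim follows from (4). ∎

Say that a probability density has a *$(t,s,\beta)$-decomposition* if it has a representation in $\mathcal M_t$ whose components of variance at most $s^2$ have total weight at least $\beta$. The next lemma is the main construction.

**Lemma 3.** *There are an even density $p$ and a constant $c_*>0$ such that, for every $s\in(0,1]$ and both signs, $p$ has a $(\pm t_0,\,t_0s,\,c_*s^{1+\theta})$-decomposition.*

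*Proof.* Let $f(x)=e^{-1-x}\mathbf 1_{x\ge-1}$. The density $f_s$ is log-concave with mean zero and variance $s^2$. Put

$$h=\int_0^1f_s\,s^\theta\,ds.$$

For $0<u\le1$, expanding the exponential gives

$$e\,h(-u)=\int_u^1e^{u/s}s^{\theta-1}ds=\sum_{j\ge0}\frac{u^\theta-u^j}{j!\,(j-\theta)}=-\sum_{j\ge0}\frac{u^j}{j!\,(j-\theta)}.$$

The singular term $u^\theta$ has cancelled by (1). Since $h$ vanishes on $(-\infty,-1]$, it is Lipschitz on $(-\infty,0]$. It is continuous at zero, with value $1/(e\theta)$. On $(0,\infty)$ it is smooth and decreasing, and $h+|h'|\le Ce^{-x}$ for $x\ge1$. In particular, $h$ is absolutely continuous.

Let $q^+(x)=h(x/t_0-1)$ and $q^-(x)=q^+(-x)$, so that $q^\pm\in\mathcal M_{\pm t_0}$. We claim that

$$\Lambda_{-t_0}q^+\le C\omega.\tag{5}$$

About the point $-t_0$, the even and odd parts of $q^+$ both equal $G(x)=\frac12h(x/t_0-2)$. This function vanishes on $[0,t_0]$, so $|b(x)|\le Cx^{-3}\mathbf 1_{x\ge t_0}$. The positive part of $G'$ is bounded and supported on $[t_0,2t_0]$. Therefore

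$$G'+|a|\le G'+|G'|+|b|=2\max(G',0)+|b|\le C\omega.$$

Moreover, $G'$ is integrable, vanishes near zero and decays exponentially. Hence $\int_x^\infty|a(s)|s^{-2}ds\le C(1+x)^{-4}$. This proves (5).

By Lemmas 1 and 2, $\kappa+\eta q^+\in\mathcal M_{-t_0}$ for a small constant $\eta>0$. Let $p$ be the probability density proportional to

$$(\kappa+\eta q^+)+\eta q^-.$$

It is even and lies in $\mathcal M_{-t_0}$. The components of $q^-$ with standard deviation at most $t_0s$ have total weight proportional to $s^{1+\theta}$. Reflection gives the decomposition with mean $t_0$. ∎

A different example covers the case in which most samples are good.

**Lemma 4.** *For $0<\varepsilon\le1/10$ there is an even density with $(\pm t,\,\pi/2,\,1-\varepsilon)$-decompositions, where $t\ge c\,\varepsilon\log(1/\varepsilon)$.*

*Proof.* Let $g(x)=1/(\pi\cosh x)$, whose variance is $\pi^2/4$, and let $\ell=\frac13\log(1/\varepsilon)>3/4$. Fix a smooth odd $\phi$ supported on $[-1,1]$ with $\int x\phi=1$. For a small constant $\eta\in(0,t_0]$, write

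$$p=(1-\varepsilon)g+\varepsilon\kappa_\ell=\big[(1-\varepsilon)g+\varepsilon\eta\phi_\ell\big]+\varepsilon(\kappa-\eta\phi)_\ell.$$

The bracket equals $(1-\varepsilon)g\cdot(1+\zeta)$, where $\zeta$ is supported on $[-\ell,\ell]$ and

$$|\zeta|+|\zeta''|\le C\eta\varepsilon e^\ell=C\eta e^{-2\ell}.$$

On this interval $(\log g)''=-\cosh^{-2}x\le-e^{-2\ell}$, while $(\log(1+\zeta))''\le2|\zeta''|$. So the bracket is log-concave when $\eta$ is small. Its mass is $1-\varepsilon$. After normalization, its second moment is $\pi^2/4$ and its mean is $t=\varepsilon\eta\ell/(1-\varepsilon)$.

Since $t/\ell\le t_0$, Lemmas 1 and 2 give $\kappa-\eta\phi\in\mathcal M_{t/\ell}$ for small $\eta$. Thus the last term lies in $\mathcal M_t$. Reflection gives the mean $-t$. ∎

### 3.2 Lower Bound

We turn decompositions into instances by choosing the law of each sample at random.

**Lemma 5.** *Let $\beta=\min\{2\alpha,\,1-(1-\alpha)/10\}$. Let each of $P_+$ and $P_-$ be a finite average of laws $p^{\otimes n}$, where every $p$ has a $(t,s,\beta)$-decomposition, with $t\ge\Delta$ in $P_+$ and $t\le-\Delta$ in $P_-$. If $\mathrm{TV}(P_+,P_-)\le1/10$, then every estimator has error at least $\sigma\Delta/s$ with probability at least $1/3$ on some instance.*

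*Proof.* By scaling, assume $s=\sigma$. We may take $d=1$, since the other coordinates can be filled with independent $N(0,\sigma^2)$ noise.

Choose $p$ from the average, draw $n$ components independently from its decomposition, and take one sample from each. The data have law $P_\pm$. With probability at least $0.9$, at least $m$ components are good. This follows from Chernoff's bound if $\beta=2\alpha$, and from Markov's inequality otherwise.

For any estimator, $P_+(\hat\mu\le0)+P_-(\hat\mu>0)\ge0.9$. So under one of the two priors, the error is at least $\Delta$ with probability at least $0.45$. After discarding the draws with fewer than $m$ good components, some instance has failure probability at least $0.35$. ∎

**Theorem 1.** *For every estimator, even one that knows $m$ and $\sigma$, there is an instance on which*

$$\mathbb P\big(\|\hat\mu-\mu^\star\|_2\ge c\,\sigma\,r(n,m,d)\big)\ge1/3.$$

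*Proof.* It suffices to obtain each term of (2) separately.

*First term.* Take $m$ samples from $N(\mu^\star,\sigma^2I)$ and the rest from $N(\mu^\star,n\sigma^2I)$. The precision-weighted mean is sufficient, and it is Gaussian with covariance at least $\sigma^2I/(m+1)$. The classical minimax bound for a Gaussian location gives $c\sigma\sqrt{d/m}$.

*Second term.* If $2\alpha\le c_*$, use Lemma 3 with $s=(2\alpha/c_*)^\gamma$. Lemma 5, with $P_+=P_-=p^{\otimes n}$, gives error $\sigma/s\ge c\sigma\Phi(\alpha)$. If $c_*/2<\alpha<1$, use Lemma 4 with $\varepsilon=(1-\alpha)/10$ in the same way.

*Third term.* Suppose first that $m>n^{1/3}$. The term is $O((n/m)^{2/3})$ when $m\le n/2$, and $O(m^{-1/2})$ otherwise. In both cases the first two terms dominate it.

Now let $m\le n^{1/3}$ and $R=c'n\log n/m^2$, with $c'$ a small constant. Let $\mathcal J$ be the set of integers in $[t_0R/2,t_0R]$. For large $n$ we have $|\mathcal J|\ge n^{1/3}$. For $j\in\pm\mathcal J$ put

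$$p^{(j)}=(1-2\alpha)\kappa_R+2\alpha\mathbf 1_{[j-1/2,\,j+1/2]}.$$

By Lemma 2 and scaling, $p^{(j)}$ has a $(j,1,2\alpha)$-decomposition. Let $P_\pm$ be the average of $(p^{(j)})^{\otimes n}$ over $j\in\pm\mathcal J$. Since $\kappa_R\ge c/R$ on these unit intervals,

$$\int\frac{p^{(j)}p^{(k)}}{\kappa_R}\le1+C\alpha^2R\,\mathbf 1_{j=k}.$$

Consequently,

$$\chi^2(P_\pm\,\|\,\kappa_R^{\otimes n})\le\frac{\exp(Cn\alpha^2R)}{|\mathcal J|}\le n^{Cc'-1/3}\le\frac1{100}.$$

So $\mathrm{TV}(P_+,P_-)\le1/10$, and Lemma 5 gives error $\sigma t_0R/2$. ∎

### 3.3 Tail Comparison Algorithm

To test a proposed univariate mean, we count the samples in a window beside it and subtract a weighted count of the samples farther out. The weights decay with exponent $1+\theta$. The universal constants $C_1,C_2$ are fixed in the proof of Proposition 1.

> **Algorithm 1 (Tail Comparison).**
>
> **Input:** at most $n$ real numbers $y_i$, a number $m$, and a confidence parameter $L\ge\log n$.
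>
> 1. Set $\xi=100C_1L/m$, $\ \rho=(1-\xi)/(1+\xi)$ and $R=C_2\big((n/m)^\gamma+nL/m^2\big)$.
> 2. Let $\psi(u)=\mathbf 1_{0\le u\le1}-\rho\,\theta u^{-1-\theta}\mathbf 1_{u>1}$.
> 3. Accept a pair $(t,w)\in\mathbb R\times(0,\infty)$ if $\sum_i\psi(\pm(t-y_i)/w)\ge m/10$ for both signs.
>
> **Output:** a point lying in $[t-Rw,t+Rw]$ for every accepted pair, or zero if there is no such point.

Like iterative trimming, the algorithm does not need to know $\sigma$.

### 3.4 Theoretical Guarantees

Part (i) of the next lemma is the counterpart of Lemma 3. The extremal law is again the exponential, which is why the same $\theta$ appears.

**Lemma 6.** *Let $Y$ be real and log-concave with mean $D$. Put $A=\mathbb P(0\le Y\le1)$ and $B=\theta\,\mathbb E[Y^{-1-\theta}\mathbf 1_{Y>1}]$.*

*(i) If $D=0$, then $A\ge B$.*

*(ii) If $D=0$ and $\operatorname{Var}Y\le1/9$, then $A-B\ge1/5$.*

*(iii) If $D\ge2$ and $0\le z\le1$, then $A-zB\le\frac6D(1-z+2D^{-\theta})$.*

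*Proof.* All three claims are clear for point masses. Otherwise let $g$ be the upper semicontinuous density of $Y$.

(i) The claim is homogeneous in $g$, so multiply $g$ by a constant to make $g(0)=1$. Note that $\theta\int_1^\infty u^{-1-\theta}du=1$. If $g(1)\le1$, log-concavity gives $g\ge g(1)$ on $[0,1]$ and $g\le g(1)$ on $[1,\infty)$, and the claim follows.

Suppose $g(1)>1$. A tangent to $\log g$ at zero gives $g(u)\le e^{\tau u}$ for all $u$, with $\tau>0$. For $u\ge0$ put $g^*(u)=e^{\tau u}\mathbf 1_{u\le1/\tau}$. Since the mean is zero,

$$\int_0^\infty ug(u)\,du=\int_0^\infty ug(-u)\,du\le\tau^{-2}=\int_0^\infty ug^*(u)\,du.$$

Both $g^*-g$ and $u^{-1-\theta}-\tau^{2+\theta}u$ are nonnegative before $1/\tau$ and nonpositive after it. Therefore

$$\int_0^\infty(g^*-g)u^{-1-\theta}du\ge\tau^{2+\theta}\int_0^\infty(g^*-g)u\,du\ge0.$$

The singular integral converges because $g$ is Lipschitz near zero. By (1),

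$$\int_0^\infty\frac{1-g(u)}{u^{1+\theta}}du\ge\int_0^\infty\frac{1-g^*(u)}{u^{1+\theta}}du=\tau^\theta\Big(\frac1\theta-\int_0^1\frac{e^u-1}{u^{1+\theta}}du\Big)=0.$$

Since $g\ge1$ on $[0,1]$, the part of the left integral over $[1,\infty)$ is nonnegative. Hence $\theta\int_1^\infty g(u)u^{-1-\theta}du\le1\le\int_0^1g$.

(ii) By (F1) and Chebyshev's inequality, $A-B\ge1/e-(1+\theta)/9>1/5$.

(iii) Let $M=\max_{[0,1]}g$, so $A\le M$. By (F2), $g(D)\ge M/e$. Log-concavity between the maximizer and $D$ gives $g(u)\ge Me^{-u/D}$ on $[1,D]$. Integrating, we get $M\le e/(D-1)\le6/D$. Also $g(u)\ge M(1-\min\{1,u/D\})$ for all $u\ge1$, so

$$B\ge M\Big(1-\theta\int_0^\infty\frac{\min\{1,u/D\}}{u^{1+\theta}}du\Big)=M\Big(1-\frac{D^{-\theta}}{1-\theta}\Big)\ge M(1-2D^{-\theta}).$$

These bounds prove (iii). ∎

**Proposition 1.** *Suppose the inputs of Algorithm 1 are independent and log-concave with mean $\mu$, and at least $m$ of them have variance at most $\sigma^2$. If $m\ge1000C_1L$, then the error is at most $3R\sigma$ with probability at least $1-e^{-L}$.*

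*Proof.* Let $N(I)$ count the samples in $I$, and let $\bar N=\mathbb EN$. For a suitable $C_1$, with probability at least $1-e^{-L}$, every interval $I$ satisfies

$$|N(I)-\bar N(I)|\le\xi\bar N(I)+C_1L/\xi=\xi\bar N(I)+m/100.\tag{6}$$

To see this, use the quantiles of $\bar N$ to split the line into at most $2n$ cells, each a point or an open interval of $\bar N$-mass at most one. Apply Bernstein's inequality to the $O(n^2)$ unions of consecutive cells. Every interval lies between two such unions, the inner one possibly empty, whose masses differ by at most two.

The function $\theta u^{-1-\theta}\mathbf 1_{u>1}$ is a mixture of indicators of intervals, with total weight $\theta<1$. Fix a pair $(t,w)$ and a sign. Let $T$ be the corresponding sum in step 3, and let $\bar A,\bar B$ be the sums of $A,B$ over the variables $\pm(t-y_i)/w$. On the event (6), for all pairs and signs,

$$(1-\xi)(\bar A-\bar B)-\frac m{50}\le T\le(1+\xi)(\bar A-\rho^2\bar B)+\frac m{50}.$$

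If $t=\mu$ and $w>3\sigma$, Lemma 6(i) and (ii) give $\bar A-\bar B\ge m/5$ for both signs. Since $\xi\le1/10$, the pair is accepted.

If $D=|t-\mu|/w>R$, choose the sign for which the variables have mean $D$. Lemma 6(iii) and $1-\rho^2\le4\xi$ give

$$T\le\frac{7n}D(4\xi+2D^{-\theta})+\frac m{50}<\frac m{10}$$

when $C_2$ is large. So the pair is rejected.

Thus every accepted interval contains $\mu$, and the output is within $Rw$ of $\mu$ for every $w>3\sigma$. ∎

We now pass to arbitrary dimension. The inequality $\gamma>2/3$ lets us do so without losing a logarithm.

**Theorem 2.** *There is an estimator, which uses $m$ but not $\sigma$, such that on every instance*

$$\mathbb P\big(\|\hat\mu-\mu^\star\|_2\le C\sigma\,r(n,m,d)\big)\ge9/10.$$

*Proof.* **Case 1: $\alpha<4/5$ or $d>n$.** Here $r$ is of order $\sqrt{d/m}+\alpha^{-\gamma}+n\log n/m^2$. Assign the samples independently and uniformly to three batches. With probability at least $0.99$, each batch has at least $m/4$ good samples. Condition on such an assignment.

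Let $\Pi$ be the orthogonal projection onto the affine hull of the first batch. This hull has dimension at most $n$ and contains the average of the batch's good samples. So $\mathbb E\|\Pi\mu^\star-\mu^\star\|_2^2\le4d\sigma^2/m$.

For a small constant $c_0$, put $k=\lceil c_0n\alpha^{2\gamma}\rceil\le m/4$. Let $\mathcal L$ consist of the images under $\Pi$ of all averages of $k$ samples from the second batch. A fixed choice of $k$ good samples gives a point $\nu^*\in\mathcal L$ with $\mathbb E\|\nu^*-\Pi\mu^\star\|_2^2\le n\sigma^2/k$. By Markov's inequality, with probability at least $0.98$,

$$\|\nu^*-\mu^\star\|_2\le C\sigma\big(\sqrt{d/m}+c_0^{-1/2}\alpha^{-\gamma}\big).\tag{7}$$

Set $L=2k\log(en/k)+\log(100n)$, so that $|\mathcal L|^2e^{-L}\le0.01$. Because $2\gamma-1>1-\gamma$,

$$\begin{aligned}L&\le C\log n+2c_0m\alpha^{2\gamma-1}\log(e\alpha^{-2\gamma}/c_0)\\&\le C\log n+Cc_0\log(e/c_0)\,m\alpha^{1-\gamma}.\end{aligned}$$

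Choosing $c_0$ small and $C_0$ large gives $m/4\ge1000C_1L$. It also gives $nL/m^2\le C(n\log n/m^2+\alpha^{-\gamma})$.

For each unit vector $v$ in the direction of a difference of two distinct points of $\mathcal L$, project the third batch onto $v$. Run Algorithm 1 with parameters $m/4$ and $L$, and call the output $\hat\mu_v$. These directions are independent of the third batch. By Proposition 1, with probability at least $0.99$, every output is within $\delta=C\sigma r$ of $\langle v,\mu^\star\rangle$.

Let $\hat\mu$ minimize $\max_v|\langle v,\nu\rangle-\hat\mu_v|$ over $\nu\in\mathcal L$. The objective at $\nu^*$ is at most $\delta+\|\nu^*-\mu^\star\|_2$. Using the direction of $\hat\mu-\nu^*$, we get

$$\|\hat\mu-\nu^*\|_2\le2\delta+2\|\nu^*-\mu^\star\|_2.$$

Together with (7), this proves the claim.

**Case 2: $\alpha\ge4/5$ and $d\le n$.** Put $k=n-m$ and fix a set $S$ of $m$ good samples. Take a $1/2$-net of the unit sphere with at most $5^d$ points. For each $v$ in the net, let $\hat\mu_v$ be the average of the $\langle v,x_i\rangle$ after deleting the $k$ smallest and the $k$ largest.

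Write $y_i=\langle v,x_i-\mu^\star\rangle$. The $j$-th smallest of all the $y_i$ is at most the $j$-th smallest within $S$, and the symmetric statement holds for the largest values. Hence

$$(n-2k)\,|\hat\mu_v-\langle v,\mu^\star\rangle|\le\Big|\sum_{i\in S}y_i\Big|+\max_{S'\subseteq S,\,|S'|=k}\sum_{i\in S'}|y_i|.$$

By (F3) and Bernstein's inequality, the first term is at most $C\sigma\sqrt{nd}$ throughout the net, with probability at least $0.99$. By (F3), the exponential Markov inequality and a union bound over $S'$ and $v$, the second is at most $C\sigma(k\log(en/k)+d)$ with the same probability. It is zero if $k=0$.

So all the univariate errors are at most $\delta=C\sigma(\sqrt{d/n}+\Phi(\alpha))$. A minimizer of $\max_v|\langle v,\nu\rangle-\hat\mu_v|$ over $\nu\in\mathbb R^d$ has error at most $4\delta$. ∎

Finally, we show that iterative trimming does not attain this rate. The algorithm ITM of Yuan and Liang starts at the sample mean $\mu_0$ and lets $\mu_{T+1}$ be the average of the $m$ samples nearest to $\mu_T$.

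**Proposition 2.** *In each case below, for all large $n$ there is an instance on which, with probability at least $1/2$, the stated bound holds for every $T\ge1$.*

*(a) If $d$ is fixed and large, $m=4n/5$ and $\sigma=1$, then $\|\mu_T-\mu^\star\|_2\ge\sqrt d/100$.*

*(b) If $d=1$, $m/n\to\alpha\in(0,1/3]$ and $\sigma=0$, then $|\mu_T-\mu^\star|\ge1/2$.*

*Proof.* Let $W$ be a standard exponential variable minus one. Both examples have $\mu^\star=0$.

(a) Take good samples from $N(0,I_d)$, and let the others be distributed as $\frac12\sqrt d\,We_1$. Divide all samples by $\sqrt d$ and call the results $z_i$. With probability tending to one, the good samples satisfy

$$\sum z_iz_i^\top\preceq(n/d)I,\qquad\sum(\|z_i\|_2^2-1)^2\le2n/d.$$

Consider any center of norm at most $1/5$. All but $O(n/d)$ good samples are at distance between $0.9$ and $1.1$ from it. Most of the other $n/5$ samples are within distance $0.9$. So the trimming radius lies in $[0.9,1.1]$, and the retained noisy samples are those with $W\le\tau$, for some $\tau\in[1.4,2.6]$.

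By the law of large numbers, uniformly in $\tau$, these samples contribute

$$\big(-\tfrac18(1+\tau)e^{-1-\tau}+o(1)\big)e_1$$

to the next iterate. This vector has norm between $0.012$ and $0.028$. By Cauchy–Schwarz, any set of good samples contributes $O(d^{-1/2})$. The next iterate therefore has norm in $[0.01,0.03]$. The sample mean tends to zero, so induction proves (a).

(b) Take $m$ samples equal to zero, $n-m-1$ copies of $W$, and one copy of $MW$. As $M\to\infty$, with probability tending to $1-1/e$, the point $\mu_0$ lies to the left of the first $n-1$ samples and is nearer to all of them than to the last. ITM then selects the $m$ smallest of those $n-1$ samples.

As $n\to\infty$, the selected samples fill $[-1,-1+\ell]$, where $(1-\alpha)(1-e^{-\ell})=\alpha$, so $\ell\le\log2$. Their limiting density is strictly decreasing, so their average lies strictly to the left of the midpoint. ITM thus selects the same set in every later round, and its output stays below $-1/2$. ∎

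*Remark 1.* For Gaussian samples with $m\ge n^{1/4}$ and $m\ge d\operatorname{polylog}n$, the error $\sigma(\sqrt{d/m}+(n/m^4)^{1/6})$ is attainable up to logarithms (Compton and Valiant, 2024; Diakonikolas et al., 2025). Theorem 1 shows that this does not extend to log-concave samples. For example, when $d=1$ and $m=\sqrt n$, the Gaussian error is about $\sigma n^{-1/6}$, while the log-concave error is of order $\sigma n^{\gamma/2}\approx\sigma n^{0.345}$. Under moment assumptions alone it is infinite. To our knowledge, (2) is the first minimax rate for entangled log-concave distributions without symmetry.

*Remark 2.* The term $\Phi$ comes from a failure of identifiability, since the two priors in its proof produce exactly the same data distribution. The last term of (2) is the cost of locating a small cluster. Up to logarithms, it exceeds $\Phi$ when $m<n^{\theta/(1+2\theta)}\approx n^{0.237}$. We do not treat $m<C_0\log n$, and we do not claim that the estimator of Theorem 2 runs in polynomial time.

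## 4 LINEAR REGRESSION

Yuan and Liang also consider the model $y_i=x_i^\top\beta^\star+\epsilon_i$ with $\|x_i\|_2=1$. Their error bound is proportional to the $m$-th smallest noise standard deviation and does not vanish as $n$ grows. This too is unavoidable.

**Theorem 3.** *Fix any design $x_1,\dots,x_n$ and any $v\ne0$ with $\max_i|x_i^\top v|\le1$. For every estimator there are a vector $\beta^\star$ and independent centered log-concave errors, at least $m$ of which have variance at most $\sigma^2$, such that*

$$\mathbb P\big(\|\hat\beta-\beta^\star\|_2\ge c\,\sigma\|v\|_2\,r(n,m,1)\big)\ge1/3.$$

*Proof.* Given a univariate instance $z_1,\dots,z_n$ with mean $\mu$, put $y_i=(x_i^\top v)z_i$. This is a regression instance with $\beta^\star=\mu v$ and $\epsilon_i=(x_i^\top v)(z_i-\mu)$. The errors are log-concave, and no variance has increased. The statistic $v^\top\hat\beta/\|v\|_2^2$ estimates $\mu$ with error at most $\|\hat\beta-\beta^\star\|_2/\|v\|_2$. Apply Theorem 1. ∎

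*Remark 3.* When the rows have unit norm, every unit vector $v$ is allowed. So no such design permits uniformly consistent estimation at a fixed $\alpha<1$. If the design has an intercept column equal to $d^{-1/2}$, take $v=\sqrt d\,e_1$. The floor becomes $c\sigma\sqrt d\,\Phi(\alpha)$, and the noise laws do not depend on the design. We do not claim a matching upper bound for regression.
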